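# Concavity and Guaranteed Bounds in Group Preventive Replacement

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper studies the optimal discounted cost of replacing identical, independent components which have a continuous nondecreasing failure rate and share a setup cost. If the failure rate is concave, this cost is concave in each age and Schur-concave in the vector of ages. At equal total age, a staggered system is therefore never more expensive than a synchronized one, however large the setup cost. Only concave failure rates have this property at all discount rates. Joint concavity can fail even for a linear rate.**

**As a consequence, for a concave failure rate, value iteration from zero with multilinear interpolation gives a guaranteed lower bound at every step. With modified weights it does so for the other nondecreasing rates as well. If failures carry a positive penalty and the failure rate is Lipschitz, semiconcave, and eventually large enough, a lattice scheme of mesh $h$ brackets the optimal cost at its nodes with an explicit relative error of order $h^2$.**

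## I. Introduction

THIS paper examines how the optimal cost of maintaining a group of components depends on their ages, and what this dependence implies for the computation of bounds.

The setting is the model of Haurie and L'Ecuyer [8, Sec. V]. A repairman must intervene at each failure and may also intervene whenever he wishes. Each intervention has a setup cost, which is shared by the components replaced.

The numerical results of [8] contain a pattern which is not discussed there. For a linear failure rate, their Table I gives a cost of 12.842 when the two surviving components have ages $(10,0)$. It gives 13.119 at ages $(7.5,2.5)$ and 13.173 at ages $(5,5)$. The synchronized system is the most expensive of the three, although a setup cost would seem to reward components that stay in step. When is it true that staggering the ages cannot raise the optimal cost?

We show that this holds at all discount rates exactly when the failure rate is concave. The number of components and the cost parameters play no role. The proof compares a system of known ages with a system whose ages are drawn by a lottery.

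An interpolation rule with nonnegative weights is also a lottery, so the same comparison bears on a difficulty left open in [8, Remark 3.1 e)]. The rigorous error bounds of that paper were too conservative to be used, and had to be replaced by estimates. We obtain lower bounds which need no error estimate. Under regularity conditions on the failure rate alone, and with a positive failure cost, we also obtain two-sided bounds of second order.

Multicomponent replacement is surveyed in [4]. The structural results known to us concern monotonicity of the cost and the form of the optimal policy [1], [7], [14]. Li and Xu [9] compare coordinated and independent replacements at predetermined times. Concavity of an optimal cost is classical when the state is a belief [2] (see [21] for a recent maintenance model), and Lovejoy [11] used it to obtain bounds by interpolation. Here the state is fully observed, and the full concavity used in [11] is false. Majorization inequalities for heterogeneous components without control go back to the work of Proschan and Sethuraman [15] and its predecessors, and comparisons through conditional failure rates are developed in [19]. We know of no Schur-concavity theorem for the optimal cost of a multicomponent replacement problem.

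For Lipschitz models, the error bounds for finite approximations are of first order in the mesh [3], [17], [20], and this order is optimal for a large class of models [17]. For impulse control of piecewise deterministic processes, the bounds of de Saporta and Dufour [5] are of first order in the time step and involve the square root of a quantization error. Santos and Vigo-Aguiar [18] reach second order for smooth, strongly concave programs. Semiconcavity is an established tool for error estimates in impulse control [16]. We use it to reach second order for a cost which is not assumed differentiable and need not be concave or convex.

Section II describes the model and states a comparison principle. Section III contains the concavity theorems, and Section IV the bounds. Section V returns to the example of [8]. The longer proofs are in the Appendix.

## II. The Replacement Model and a Comparison Principle

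The system has $m\ge2$ independent components. Their common failure rate $\lambda:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing. Replacing a nonempty set $R$ of components takes no time and costs

$$C(R)=c_0+c_r|R|.$$

Each failure costs a further $c_f$, and costs are discounted at rate $\rho>0$. We assume $c_0,c_r,c_f\ge0$ and write

$$K\triangleq c_0+c_r>0,\qquad c\triangleq K+c_f .$$

The state is the vector of ages $x\in X=[0,\infty)^m$. The vector $x+t$ is obtained by adding $t$ to every age, and $x^R$ by setting the ages in $R$ to zero. Let

$$\Lambda(x)\triangleq\sum_j\lambda(x_j),\qquad P_x(t)\triangleq\exp\Big(-\rho t-\int_0^t\Lambda(x+s)\,ds\Big).$$

For a bounded Borel function $Z$ on $X$, define

$$MZ(x)\triangleq\min_{R\ne\emptyset}\{C(R)+Z(x^R)\},\qquad M_jZ(x)\triangleq c_f+\min_{R\ni j}\{C(R)+Z(x^R)\},\tag{1}$$

$$H(Z)(x,d)\triangleq\int_0^dP_x(t)\sum_j\lambda(x_j+t)\,M_jZ(x+t)\,dt+P_x(d)\,MZ(x+d),\tag{2}$$

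$$TZ(x)\triangleq\inf_{d\ge0}H(Z)(x,d).\tag{3}$$

Here $d$ is the delay until the next planned intervention. Note that $M_jZ(x)$ does not depend on $x_j$.

The optimal cost $W$ of a working system solves $W=TW$. To construct it, set

$$\alpha\triangleq\int_0^\infty P_0(t)\,m\lambda(t)\,dt<1,\qquad \bar V\triangleq\frac{c_0+mc_r+\alpha c_f}{1-\alpha}.$$

Replacing everything at each failure costs $J(x)=(c_f+\bar V)\int_0^\infty P_x(t)\Lambda(x+t)\,dt$. This function is continuous and satisfies $TJ\le J$. The operator $T$ is monotone, preserves upper semicontinuity, and commutes with bounded decreasing limits. Hence $T^nJ$ decreases to a symmetric, upper semicontinuous solution $W$, with

$$0\le W\le J,\qquad W\le MW\le\bar V,\qquad MW+c_f\le M_jW.\tag{4}$$

The optimal cost at the start of an intervention in which component $m$ must be replaced is

$$V^*(x)\triangleq\min_{R\ni m}\{C(R)+W(x^R)\}.$$

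It is a symmetric function of the other $m-1$ ages.

Since $C(R)\ge K$, for every $\kappa\ge1$ we have

$$Z+K\le\kappa(Z'+K)\ \Longrightarrow\ MZ\le\kappa MZ',\quad M_jZ\le\kappa M_jZ',\quad TZ\le\kappa TZ'.\tag{5}$$

We combine (5) with the following lemma, a standard scaling argument in the manner of [6] and [10].

*Lemma 2.1:* Let $Z\ge0$ be bounded, let $U$ be bounded above, and let $\delta\ge0$ and $0\le\delta'<K$. Suppose that, for every $\kappa\ge1$, the inequality $U+K\le\kappa(Z+K)$ implies $U\le\kappa(Z+\delta')+\delta$. Then

$$U+K\le\frac{K+\delta}{K-\delta'}\,(Z+K).$$

*Proof:* Take the least $\kappa\ge1$ with $U+K\le\kappa(Z+K)$. By hypothesis,

$$U+K\le\kappa(Z+K)-[\kappa(K-\delta')-(K+\delta)].$$

If the bracket were positive, then $\kappa>1$ and, $Z$ being bounded, $\kappa$ could be decreased. ■

With $\delta=\delta'=0$, the lemma and (5) show that $W$ is the only bounded nonnegative Borel solution of $W=TW$.

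*Remark 2.1:* Theorem 3.1 a) below shows that $W$ is nondecreasing. The minima in (1) are thus attained by replacing the oldest components, and $V^*$ solves the dynamic programming equation of [8, Sec. V]. By [8, Theorem 2.1 a)], it is the optimal value function of that paper.

The damage caused by a failure of component $j$ is

$$\Delta_j\triangleq M_jW-W\ge0.$$

We also need the discounted mean residual life

$$\tau(a)\triangleq\int_0^\infty\exp\Big(-\rho t-\int_a^{a+t}\lambda(s)\,ds\Big)dt\le\tau_0\triangleq\tau(0).$$

*Definition 2.1:* A *pair* $(Y,x)$ consists of a random state $Y$ with finitely many values and a state $x$. Let $A(Y,x)$ be the set of indices $j$ for which $Y_j$ is not identically $x_j$, and let

$$\mathcal E(Y,x)\triangleq\sum_jE\big[(\lambda(Y_j)-\lambda(x_j))\,\Delta_j(Y)\big].$$

A class of pairs is *stable* if, with $(Y,x)$, it contains $(Y+t,x+t)$ and $(Y^R,x^R)$ for all $t\ge0$ and all $R$.

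*Theorem 2.1:* Let $\gamma\ge0$, and suppose that $\mathcal E(Y,x)\le\gamma|A(Y,x)|$ throughout a stable class. Then every pair of the class satisfies

$$E\,W(Y)\le W(x)+\gamma\tau_0|A(Y,x)|,\tag{6}$$

and the same inequality holds for $V^*$.

## III. Concavity of the Optimal Cost

For a random age $B$ with finitely many values and an age $a$, we write

$$B\preceq a\quad\text{if}\quad E\,\lambda(B+t)\le\lambda(a+t)\ \text{ for all }t\ge0.$$

*Theorem 3.1:* The following statements hold for $W$, and also for $V^*$ as a function of $m-1$ ages.

a) $W$ is nondecreasing in each age.

b) If $Y_1,\dots,Y_m$ are independent and $Y_j\preceq x_j$ for all $j$, then $E\,W(Y)\le W(x)$.

c) Let $(B,B')$ be a random ordering of two ages $b,b'$. If $B\preceq a$ and $B'\preceq a'$, then $W(b,b',z)\le W(a,a',z)$ for every vector $z$ of remaining ages.

*Proof:* We apply Theorem 2.1 with $\gamma=0$ three times.

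a) The deterministic pairs with $Y\le x$ form a stable class. On it $\mathcal E\le0$, because $\Delta_j\ge0$.

b) These pairs form a stable class. Fix $j$ and condition on the other coordinates of $Y$. By a), $\Delta_j(Y)$ is a nonnegative, nonincreasing function of $Y_j$. The factor $\lambda(Y_j)-\lambda(x_j)$ is nondecreasing in $Y_j$ and has nonpositive mean. By Chebyshev's covariance inequality, the $j$th term of $\mathcal E$ is nonpositive.

c) Add the pairs $Y=(B,B',z)$, $x=(a,a',z)$ to the class of b). The enlarged class is stable, since replacing one of the first two components leaves a pair of type b). By symmetry, $W(Y)$ is constant. Moreover, $M_1W(Y)$ is nondecreasing in $B'=b+b'-B$. Thus $\Delta_1(Y)$ is again a nonnegative, nonincreasing function of $Y_1$, and the first term of $\mathcal E$ is nonpositive. The second term is treated in the same way, and the others vanish. ■

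*Remark 3.1:* The proofs of a) and b) use neither symmetry nor the form of $C$. They apply to components with different failure rates and failure costs, and to any positive cost function $C(R)$.

Call a continuous, strictly increasing function $\varphi$ on $[0,\infty)$ a *scale* if, for every $t\ge0$, $\lambda(a+t)$ is a concave function of $\varphi(a)$. There are two main cases.

- If $\lambda$ is concave, $\varphi(a)=a$ is a scale. This covers the Weibull laws with shape between 1 and 2.
- If $\lambda'$ is positive and log-concave on $(0,\infty)$, then $\lambda'(a+t)/\lambda'(a)$ is nonincreasing in $a$, so $\varphi=\lambda$ is a scale. This covers the Gompertz law and the Weibull laws with shape at least 2.

A symmetric function is *Schur-concave* if it does not decrease when two coordinates are moved toward each other with their sum unchanged [13]. We denote the coordinate vectors by $e_j$.

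*Theorem 3.2:* a) Let $\varphi$ be a scale. As functions of the variables $\varphi(x_j)$, both $W$ and $V^*$ are Schur-concave, and they are concave along every direction $e_j$ and $e_j-e_k$. In particular, if $\lambda$ is concave, they have these properties as functions of the ages.

b) Fix $m$ and the costs. If $W$ is Schur-concave in the ages, or concave in each age, for arbitrarily large values of $\rho$, then $\lambda$ is concave.

*Corollary 3.1:* Let $\lambda$ be concave, and let $x$ and $y$ list the $m-1$ surviving ages at two interventions. Suppose that, for each $k$, the $k$ smallest ages of $y$ have a sum no larger than the $k$ smallest ages of $x$. Then $V^*(y)\le V^*(x)$. If replacing every component is optimal at $y$, it is optimal at $x$.

*Proof:* Raise the largest age of $y$ until the totals agree. The resulting vector majorizes $x$, so the inequality follows from Theorems 3.1 a) and 3.2 a). Full replacement is optimal exactly where $V^*$ attains its upper bound $c_0+mc_r+W(0)$. ■

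*Remark 3.2:* These results do not deny the benefit of replacing components together. They show that, for a concave failure rate, equality of the ages brings no advantage of its own at a given total age.

The restriction to particular directions in Theorem 3.2 cannot be dropped for $W$.

*Theorem 3.3:* Let $m=8$, $\lambda(a)=\beta a$, $\rho=1$, $c_0=0.99$, $c_r=0.01$, and $c_f=0$. For all sufficiently small $\beta>0$, the function

$$s\mapsto W(1/(2\beta),s,\dots,s)$$

is not concave.

## IV. Guaranteed Bounds

Throughout this section, the operators are assumed to be evaluated exactly at the nodes.

Choose knots $0=p_0<p_1<\dots<p_N$. For $p_k\le a<p_{k+1}$, let $B_a$ equal $p_{k+1}$ with probability $\theta(a)$ and $p_k$ otherwise. For $a\ge p_N$, let $B_a=p_N$. We require that $\theta$ be Borel and that $B_a\preceq a$.

This requirement can always be met. The value $\theta(a)=0$ is admissible, and there is a largest admissible value. If $\varphi$ is a scale, Jensen's inequality allows

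$$\theta(a)=\frac{\varphi(a)-\varphi(p_k)}{\varphi(p_{k+1})-\varphi(p_k)}.$$

Using independent draws, define

$$IZ(x)\triangleq E\,Z(B_{x_1},\dots,B_{x_m}).$$

For a concave failure rate and $\varphi(a)=a$, this is ordinary multilinear interpolation. The construction is that of the Edmundson–Madansky bound [12], and Theorem 3.1 is what permits its use here.

*Theorem 4.1:* a) If $Z\le W$, then $I(TZ)\le W$. Thus every iterate started from zero is a lower bound on $W$, even if the knots change between iterations. The same holds for the iteration of [8] on $V^*$, when it uses $I$ and starts from a lower bound.

b) With fixed knots, the iterates started from zero increase to a function $\underline W$ such that

$$\underline W\le W\le\underline W+\frac{\|W-IW\|}{K}\,(\underline W+K),$$

where $\|\cdot\|$ is the supremum norm.

*Proof:* Theorem 3.1 b) gives $IW\le W$ and $IV^*\le V^*$. Part a) follows by monotonicity of the operators.

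The iterates in b) increase and are determined by finitely many bounded nodal values. They therefore converge uniformly, and $\underline W=IT\underline W$. If $W+K\le\kappa(\underline W+K)$, then (5) gives

$$W\le ITW+\|W-IW\|\le\kappa\underline W+\|W-IW\|.$$

Lemma 2.1 completes the proof. ■

*Remark 4.1:* The choice of interpolation rule matters. In the example of Theorem 3.3, affine interpolation on simplices containing the main diagonal of a cell can exceed $W$.

We now turn to two-sided bounds. At a corner of the cost function, linear interpolation generally has a first-order error. However, all ages advance at the same speed, so a system which starts at a lattice point moves along a diagonal of the lattice. Interpolation is needed only along this diagonal, and its error is integrated against the density of the failure time. This integration gains one order.

*Assumption 4.1:* The failure cost $c_f$ is positive. There are constants $\lambda_1,\lambda_2\ge0$ such that, for $0\le s\le a$,

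$$\lambda(a)-\lambda(a-s)\le\lambda_1s,\qquad \lambda(a+s)-2\lambda(a)+\lambda(a-s)\le\lambda_2s^2.\tag{7}$$

Finally, $\lambda(a^*)\ge\Lambda^*$ for some age $a^*$ and some number $\Lambda^*\ge\rho\bar V/c_f$.

Let $X_h=\{0,h,\dots,Nh\}^m$, where $Nh\ge a^*$. For $x\in X_h$, let $D(x)$ be the least nonnegative multiple of $h$ such that $\Lambda(x+D(x))\ge\Lambda^*$. Then $x+D(x)\in X_h$.

Define $H_h$ by (2), with each function $t\mapsto M_jZ(x+t)$ replaced by its piecewise linear interpolant at the multiples of $h$. Set

$$T_hZ(x)\triangleq\min\{H_h(Z)(x,d):d=0,h,\dots,D(x)\}.$$

This operator uses only values of $Z$ on $X_h$, and (5) holds for it. The error constants are

$$L\triangleq(m-1)c\lambda_1\tau_0,\qquad Q\triangleq(m-1)c\tau_0\big[\lambda_2+2(m-2)\lambda_1^2\tau_0\big],\qquad\bar\Lambda\triangleq\Lambda^*+m\lambda_1h,$$

$$\delta^+\triangleq\frac{h^2}{8}\big[2Q+\bar\Lambda L+m\lambda_1(c_f+c_r)\big],\qquad \delta^-\triangleq\frac{h^2}{8}\,\bar\Lambda\,\big[L+Q(h+\tau_0)\big].\tag{8}$$

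*Theorem 4.2:* Let Assumption 4.1 hold, and let $h$ be small enough that $\delta^+<K$. On $X_h$, define

$$Z_n=T_h^n0,\qquad \epsilon_n=\max(Z_{n+1}-Z_n),\qquad V_n(x)=\min_{R\ni m}\{C(R)+Z_n(x^R)\}.$$

Then $\epsilon_n\to0$. Whenever $\epsilon_n<K$,

$$\frac{K-\delta^+}{K}\,V_n\le V^*\le\frac{K+\delta^-}{K-\epsilon_n}\,V_n\qquad\text{on }X_h.\tag{9}$$

*Remarks 4.2:* a) The theorem applies to every unbounded, nondecreasing failure rate which is twice continuously differentiable on $[0,\infty)$, provided $c_f>0$. One replaces $\lambda$ by $\min(\lambda,\Lambda^*)$, which satisfies (7). The cost $W$ is unchanged. Indeed, by part c) of the lemma in the Appendix, both costs solve the same equation, in which $d$ is restricted to the time before $\Lambda$ reaches $\Lambda^*$. Its solution is unique by Lemma 2.1.

b) For fixed data, a relative accuracy $\epsilon$ is obtained with $O(\epsilon^{-1/2})$ knots per age, whereas a first-order bound calls for $O(\epsilon^{-1})$. The bound (9) is claimed only at the nodes, which include the new system. The number of nodes still grows rapidly with $m$.

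## V. Example: Three Components with a Linear Failure Rate

The data of [8] are $m=3$, $c_0=c_r=1$, $c_f=2$, $\rho=0.1$, and $\lambda(a)=0.02a$. The failure rate is concave, so Theorem 3.2 applies in the ages themselves.

Table I rearranges some of the approximate costs printed in [8]. They appear to be the costs when only one component is replaced, that is, $K+W(x_1,x_2,0)$. The theorem covers both this function and $V^*$. In every row the cost is nondecreasing as the ages become equal.

TABLE I
COSTS FROM [8, TABLE I], GROUPED BY TOTAL AGE

| Total age | Most staggered | Intermediate | Most equal |
|---|---|---|---|
| 5 | (5, 0): 12.199 | | (2.5, 2.5): 12.371 |
| 7.5 | (7.5, 0): 12.553 | | (5, 2.5): 12.794 |
| 10 | (10, 0): 12.842 | (7.5, 2.5): 13.119 | (5, 5): 13.173 |
| 12.5 | (10, 2.5): 13.388 | | (7.5, 5): 13.455 |
| 15 | (10, 5): 13.692 | | (7.5, 7.5): 13.692 |

The interpolation rule of [8] agrees with $I$ except on the triangles along the diagonal. If these are completed to squares by symmetry and treated bilinearly, every iterate becomes a guaranteed lower bound. We do not know whether the triangles themselves are safe for $m=3$.

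For Theorem 4.2 we have $\alpha\approx0.6201$, $\bar V<13.8$, and $\tau_0<5.457$. We may take $\Lambda^*=0.69$, $a^*=34.5$, $\lambda_1=0.02$, and $\lambda_2=0$, which gives $L<0.874$ and $Q<0.191$. With the mesh $h=1/4$ of the final iterations in [8], we find $\delta^+<0.0093$ and $\delta^-<0.0109$. Hence, at all nodes and for all large $n$,

$$0.9953\,V_n\le V^*\le1.0055\,V_n .$$

These factors come from (8) alone, before any iteration is run. They are rigorous, and of the same order as the unguaranteed 0.2 percent reported in [8], although our lattice covers a wider range of ages. Halving $h$ divides the error by at least four.

## Appendix
## Proofs of the Theorems of Sections II–IV

*Proof of Theorem 2.1:* Fix $x,y\in X$. Write $w(t)=W(y+t)$ and

$$F(t)=\int_0^tP_y(s)\sum_j\lambda(y_j+s)M_jW(y+s)\,ds .$$

Since $W=TW$ and $P_y(t+s)=P_y(t)P_{y+t}(s)$, we have

$$F(t)+P_y(t)w(t)=\inf_{d\ge t}H(W)(y,d).$$

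The left side is therefore nondecreasing in $t$.

The function $q=P_x/P_y$ is positive, and $q'=q\,[\Lambda(y+t)-\Lambda(x+t)]$. Thus $\int_0^dq\,d(F+P_yw)\ge0$, and integration by parts gives

$$P_x(d)w(d)-w(0)\ge\int_0^d\big[q'P_yw-qF'\big]\,dt .$$

Rearrange this inequality, use $w(d)\le MW(y+d)$, and average over $y=Y$. We obtain

$$E\,W(Y)\le\int_0^dP_x(t)\Big[\sum_j\lambda(x_j+t)\,E\,M_jW(Y+t)+\mathcal E(Y+t,x+t)\Big]dt+P_x(d)\,E\,MW(Y+d).\tag{A.1}$$

Let $\pi(x,A)=\gamma\sum_{k\in A}\tau(x_k)$, and let $U(x)$ be the supremum of $E\,W(Y)-\pi(x,A(Y,x))$ over the pairs $(Y,x)$ of the class. The supremum of an empty set is $-\infty$.

Let $Z\ge U$ be bounded and Borel. Consider a pair of the class and write $A=A(Y,x)$. Since $A(Y^R,x^R)=A\setminus R$, stability gives

$$E\,M_jW(Y)\le c_f+\min_{R\ni j}\{C(R)+E\,W(Y^R)\}\le M_jZ(x)+\pi(x,A\setminus\{j\}).$$

Similarly, $E\,MW(Y)\le MZ(x)+\pi(x,A)$. The same estimates hold for $(Y+t,x+t)$. Inserting them in (A.1) yields

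$$E\,W(Y)\le H(Z)(x,d)+\gamma\sum_{k\in A}\Big\{\int_0^dP_x(t)\Big[1+\sum_{j\ne k}\lambda(x_j+t)\tau(x_k+t)\Big]dt+P_x(d)\tau(x_k+d)\Big\}.$$

Because $\tau'=(\rho+\lambda)\tau-1$, the expression in braces has zero derivative in $d$, and so equals $\tau(x_k)$. Hence $Z\ge U$ implies $TZ\ge U$.

Now suppose that $U+K\le\kappa(W+K)$ with $\kappa\ge1$, and take $Z=\kappa(W+K)-K$. By (5), $U\le TZ\le\kappa W$. Lemma 2.1 gives $U\le W$, which implies (6).

For $V^*$, use $E\,V^*(Y)\le\min_{R\ni m}\{C(R)+E\,W(Y^R)\}$ and apply (6) to $(Y^R,x^R)$. ■

*Proof of Theorem 3.2:* a) By Jensen's inequality, $E\varphi(B)=\varphi(a)$ implies $B\preceq a$. Theorem 3.1 b) then gives concavity along $e_j$.

Suppose next that $\varphi(a)$ and $\varphi(a')$ lie between $\varphi(b)$ and $\varphi(b')$ and have the same sum. Some random ordering $(B,B')$ of $b,b'$ satisfies $E\varphi(B)=\varphi(a)$ and $E\varphi(B')=\varphi(a')$. The relations $B\preceq a$ and $B'\preceq a'$ persist when $t$ is added to all ages. By Theorem 3.1 c),

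$$W(b+t,b'+t,z)\le W(a+t,a'+t,z)\qquad\text{for all }t\ge0\text{ and all }z,\tag{A.2}$$

and likewise for $V^*$. The case $t=0$ is Schur-concavity.

It remains to treat the direction $e_1-e_2$. Fix $a\ge b$ and $s>0$, and suppose that there are ages $a^\pm,b^\pm$ with $\varphi(a^\pm)=\varphi(a)\pm s$ and $\varphi(b^\pm)=\varphi(b)\pm s$. Consider the pairs in which $x=(a+t,b+t,z)$ and $Y$ takes the two values

$$y^+=(a^++t,\,b^-+t,\,z),\qquad y^-=(a^-+t,\,b^++t,\,z)$$

with equal probabilities. Together with the pairs of Theorem 3.1 b), they form a stable class.

Put $u^\pm=|\lambda(a^\pm+t)-\lambda(a+t)|$ and $v^\pm=|\lambda(b^\pm+t)-\lambda(b+t)|$. Since $\varphi$ is a scale and $a\ge b$, we have $u^+\le u^-$ and $u^+\le v^+\le v^-$. Write $\Delta_j^\pm$ and $W^\pm$ for values at $y^\pm$. Then

$$2\mathcal E=u^+\Delta_1^+-u^-\Delta_1^-+v^+\Delta_2^--v^-\Delta_2^+\le u^+(\Delta_1^+-\Delta_1^-)+v^+(\Delta_2^--\Delta_2^+).$$

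Monotonicity gives $M_1W(y^+)\le M_1W(y^-)$ and $M_2W(y^-)\le M_2W(y^+)$. Therefore

$$2\mathcal E\le(v^+-u^+)(W^+-W^-)\le0,$$

because $W^+\le W^-$ by (A.2). Theorem 2.1 yields midpoint concavity of $W$ and $V^*$ along $e_1-e_2$. A bounded midpoint concave function on an interval is concave.

b) We show that $\rho W(x)\to c\Lambda(x)$ as $\rho\to\infty$. Since $W\le J$, the function $W$ remains uniformly bounded and tends to zero uniformly on bounded sets. By monotonicity, $M_jW\le c+W$. Letting $d\to\infty$ in (2) gives

$$W(x)\le\int_0^\infty P_x(t)\Lambda(x+t)\,[c+W(x+t)]\,dt.$$

The part of the integral beyond $t=1$ is $O(e^{-\rho})$. Hence $\limsup\rho W(x)\le c\Lambda(x)$.

For the reverse inequality, let $\eta=(\log\rho)/(2\rho)$. We have $M_jW\ge c$ and $MW\ge K$. Separating the cases $d\ge\eta$ and $d<\eta$ gives

$$W(x)\ge\min\Big\{c\int_0^\eta P_x(t)\Lambda(x+t)\,dt,\ KP_x(\eta)\Big\}.$$

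After multiplication by $\rho$, the first term tends to $c\Lambda(x)$ and the second to infinity.

Either property in b) passes to the limit $c\Lambda$. It then implies that the continuous function $\lambda$ is midpoint concave, hence concave. ■

The remaining proofs use the following lemma.

*Lemma:* a) If $\lambda$ is $\lambda_1$-Lipschitz, then $W$ is $\ell$-Lipschitz in each age, where $\ell=c\lambda_1\tau_0$.

b) If (7) holds, each of the functions $G(t)=MW(x+t)$ and $G_j(t)=M_jW(x+t)$ is nondecreasing and $L$-Lipschitz, and becomes concave when $Qt^2/2$ is subtracted.

c) If $c_f\Lambda(x+D)\ge\rho\bar V$, then $H(W)(x,d)\ge H(W)(x,D)$ for all $d\ge D$.

*Proof:* Let $1_A$ be the indicator vector of $A$. By monotonicity, $0\le\Delta_j\le c$.

a) Fix $s>0$. The deterministic pairs $(x+s1_A,x)$ form a stable class, on which $\mathcal E\le c\lambda_1s|A|$. Apply Theorem 2.1.

b) Fix $s>0$. Consider the pairs in which $Y=x\pm s1_A$ with equal probabilities, where $|A|\le m-1$ and $x_j\ge s$ for $j\in A$. They form a stable class. For $j\in A$, twice the $j$th term of $\mathcal E$ equals

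$$[\lambda(x_j+s)-2\lambda(x_j)+\lambda(x_j-s)]\,\Delta_j^-+[\lambda(x_j+s)-\lambda(x_j)]\,(\Delta_j^+-\Delta_j^-),$$

where $\Delta_j^\pm=\Delta_j(x\pm s1_A)$. Since $W$ is nondecreasing and $M_jW$ does not depend on $x_j$, part a) gives $\Delta_j^+-\Delta_j^-\le2s(m-2)\ell$. We may therefore take $2\gamma=[c\lambda_2+2(m-2)\lambda_1\ell]s^2$ in Theorem 2.1. This yields

$$W(x+s1_A)-2W(x)+W(x-s1_A)\le Qs^2 .$$

Each of $G$ and $G_j$ is a minimum of functions of the form $\text{constant}+W(x^R+t1_A)$, where $A$ is the complement of $R$. These functions have the three stated properties, and minima preserve them.

c) By the multiplicative property of $P_x$, we may assume $D=0$. By (4) and monotonicity, $M_jW(x+t)\ge c_f+MW(x)$ and $MW(x+d)\ge MW(x)$. Hence

$$H(W)(x,d)\ge MW(x)+\int_0^dP_x(t)\big[c_f\Lambda(x+t)-\rho MW(x)\big]dt\ge MW(x)=H(W)(x,0).\qquad■$$

*Proof of Theorem 3.3:* Write $r=0.01$ and $w_\beta(\xi)=W(\xi/\beta)$. Here $c=1$ and $\tau_0\le1$, so by part a) of the lemma $w_\beta$ is 1-Lipschitz in each coordinate. As $\beta\to0$ we have $\alpha\to0$. Since $W\le J$, the functions $w_\beta$ remain uniformly bounded and $w_\beta(0)\to0$.

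Let $w$ be a locally uniform limit along a subsequence, and set $S=1+\sum_j\xi_j$. In the new variables, the state at time $t$ is $\xi+\beta t$, and $P_x(t)=e^{-St-4\beta t^2}\le e^{-t}$. Thus (2) converges uniformly in $d$, and

$$w(\xi)=\min\Big\{Mw(\xi),\ \frac1S\sum_j\xi_jM_jw(\xi)\Big\},\qquad w(0)=0.\tag{A.3}$$

A set $R$ containing only zero coordinates contributes $C(R)+w(\xi)>w(\xi)$ to $Mw$, and can be ignored. Hence (A.3) determines $w$ by induction on the number of nonzero coordinates.

Let $\xi_1=\chi/2$ with $\chi\in\{0,1\}$, and let $0\le\xi_j\le r$ for $j\ge2$. Put

$$g_j=\frac{\xi_j}{1+\xi_j},\qquad g=\sum_{j\ge2}g_j,\qquad\sigma=\sum_{j\ge2}\xi_j,\qquad f(\sigma)=\frac{1/2+r\sigma}{3/2+\sigma}.$$

We claim that $w(\xi)=g+\chi f(\sigma)$.

Note that $g_j\le r\le f\le1/3$. By the induction hypothesis, at an intervention it is optimal to replace component 1 if $\chi=1$, and to keep the other working components. Thus $M_1w=1+g$ if $\chi=1$, and

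$$M_jw=1+g-g_j+\chi r\qquad\text{for }j\ge2\text{ with }\xi_j>0.$$

Since $\xi_j(1-g_j)=g_j$, we obtain

$$\sum_j\xi_jM_jw=Sg+\chi\,(1/2+r\sigma).$$

The second term of (A.3) therefore has the claimed value. Any set $R$ which is not ignored in $Mw$ costs at least $c_0+g$, which is larger. This proves the claim.

In particular, for $0\le s\le r$,

$$w(1/2,s,\dots,s)=\frac{7s}{1+s}+r+\frac{1-3r}{3+14s}.$$

The second derivative at $s=0$ is $-14+392(1-3r)/27$, which exceeds $0.08$. Midpoint concavity thus fails strictly at three points $0,s,2s$. The limit at these points does not depend on the subsequence, so the failure persists for all small $\beta$. ■

*Proof of Theorem 4.2:* We first prove that

$$-\delta^-\le T_hW-W\le\delta^+\qquad\text{on }X_h.\tag{A.4}$$

Fix $x\in X_h$. Write $D=D(x)$, $P=P_x$, $H(d)=H(W)(x,d)$, and $H_h(d)=H_h(W)(x,d)$. By part c) of the lemma, $W(x)=\min_{[0,D]}H$. If $D=0$, then $T_hW(x)=W(x)$. We may thus assume $D>0$, in which case $\Lambda(x+D)\le\bar\Lambda$. A hat denotes piecewise linear interpolation at the multiples of $h$, and derivatives are taken from the right.

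*The upper inequality.* By part b) of the lemma, $\hat G_j-G_j\le Qh^2/8$. Hence $H_h\le H+Qh^2/8$ at the lattice delays.

Almost everywhere, $H'=P\psi$, where

$$\psi(t)=\sum_j\lambda(x_j+t)\,[G_j(t)-G(t)]-\rho G(t)+G'(t).$$

Adding $j$ to the set replaced shows that $0\le G_j-G\le c_f+c_r$. It follows that $\psi(t)-bt$ is nonincreasing on $[0,D]$, where

$$b=m\lambda_1(c_f+c_r)+\bar\Lambda L+Q.$$

Let $d^*$ minimize $H$ on $[0,D]$, and let $d$ be a nearest lattice delay. If $d\ne d^*$, then $d^*$ is an interior minimum, so $\psi(d^*-)\le0\le\psi(d^*+)$. As $\psi$ can only jump downward, both limits vanish. Therefore $\psi(t)\le b(t-d^*)$ for $t>d^*$, and $\psi(t)\ge b(t-d^*)$ for $t<d^*$. Since $P\le1$, in all cases

$$H(d)-H(d^*)\le b(d-d^*)^2/2\le bh^2/8.$$

Thus $T_hW(x)\le W(x)+(Q+b)h^2/8=W(x)+\delta^+$.

*The lower inequality.* Let $d\le D$ be a lattice delay. The function $\Gamma_j=G_j-Qt^2/2$ is concave, and $G_j-\hat G_j\le\Gamma_j-\hat\Gamma_j$. Put

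$$\sigma_{jk}=\Gamma_j'(kh)-\Gamma_j'((k+1)h).$$

On the $k$th cell, the nonnegative function $\Gamma_j-\hat\Gamma_j$ has integral at most $\sigma_{jk}h^2/8$. Consequently,

$$H(d)-H_h(d)\le\frac{h^2}{8}\sum_j\lambda(x_j+D)\sum_{0\le k<d/h}P(kh)\,\sigma_{jk}.$$

Since $0\le G_j'\le L$, the first $i$ numbers $\sigma_{jk}$ have a sum of at most $L+Qih$. The weights $P(kh)$ decrease, so summation by parts bounds the inner sum by

$$L+Qh\sum_{k\ge0}P(kh)\le L+Q(h+\tau_0).$$

Hence $W(x)\le H(d)\le H_h(d)+\delta^-$ for every lattice delay $d\le D$. This proves (A.4).

*The bounds (9).* The iterates $Z_n$ increase, so $Z_n\le T_hZ_n$. If $Z_n+K\le\kappa(W+K)$ on $X_h$, then (5) and (A.4) give $Z_n\le\kappa(W+\delta^+)$. By Lemma 2.1,

$$Z_n+K\le\frac{K}{K-\delta^+}\,(W+K).$$

The iterates are therefore bounded on the finite set $X_h$, and $\epsilon_n\to0$.

Conversely, if $W+K\le\kappa(Z_n+K)$, then $W\le T_hW+\delta^-\le\kappa(Z_n+\epsilon_n)+\delta^-$. For $\epsilon_n<K$, Lemma 2.1 gives

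$$W+K\le\frac{K+\delta^-}{K-\epsilon_n}\,(Z_n+K).$$

Evaluate these two inequalities at $x^R$, add $C(R)-K\ge0$, and minimize over $R\ni m$. This yields (9). ■
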